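# Tight Exponential Inapproximability of the Time-Dependent TSP with Bounded Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The time-dependent traveling salesman problem (TDTSP) has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$, even under the first-in-first-out property and the time-dependent triangle inequality. The known proof uses travel times that jump abruptly. We determine the approximability of the problem when the travel times are piecewise linear, encoded in binary, satisfy the triangle inequality, and have slopes in $[-L,L]$ for a fixed rational $L\in(0,1]$. On $n$ vertices, every tour is within a factor $O((1+L)^n)$ of the optimum. We prove that a factor $(1+L)^{(1-\varepsilon)n}$ is $\mathcal{NP}$-hard to achieve for every $\varepsilon>0$, even if the travel times form a symmetric ultrametric at every moment. For quasi-polynomial time we also find the second term of the exponent: any constant multiple of $n\log\log n/\log n$ can be saved, and no more unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$. Finally, if $L$ may depend on $n$, a constant factor is achievable when $nL$ is bounded and is $\mathcal{NP}$-hard to achieve when $nL\to\infty$.

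**Keywords:** traveling salesman problem; time-dependent travel times; hardness of approximation

## 1. Introduction

The triangle inequality is what makes the traveling salesman problem (TSP) approximable. Under this assumption, even the asymmetric problem (ATSP) has a constant-factor approximation [2]. In road traffic, however, the duration of a trip depends on when it starts, which leads to the time-dependent TSP (TDTSP).

Hansknecht, Joormann, and Stiller [1] (Theorem 1) proved that the TDTSP has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$, even if overtaking is impossible and a time-dependent triangle inequality holds. To exclude a factor $\alpha$, they let travel times rise from at most $2$ to more than $\alpha n$ in one time step. A larger jump gives a larger gap, so the argument leaves open how hard the problem is when congestion builds up gradually.

We answer this question for travel times that change at a rate of at most $L\le1$. A delay then grows by a factor of at most $1+L$ per arc, and for fixed $L$ an arbitrary tour is an $O((1+L)^n)$-approximation. Our main result is that, unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm improves the base of this exponential. This holds even for instances on which the static TSP is easy at every single moment.

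### 1.1. Preliminaries

Let $D=(V,A)$ be a complete directed graph with $n\ge3$ vertices and a source $s\in V$. Each arc $a$ has a continuous, piecewise linear travel time $c_a:\mathbb R_{\ge0}\to\mathbb R_{>0}$, whose pieces are given by rational numbers in binary. We put $c_{vv}:=0$. Corollary 1 below treats the integral model with a finite time horizon used in [1].

A traveler who enters $(u,v)$ at time $\theta$ reaches $v$ at time $\theta+c_{uv}(\theta)$ and continues immediately. We write $\theta^{\rm arr}(P,\theta)$ for the arrival time of a walk $P$ started at time $\theta$. A *tour* $T$ starts and ends at $s$ and visits all other vertices once. Its cost is $c(T):=\theta^{\rm arr}(T,0)$, and $\mathrm{OPT}$ is the least cost of a tour.

An instance is *$L$-Lipschitz* if $|c_a(\theta)-c_a(\theta')|\le L|\theta-\theta'|$ for all $a,\theta,\theta'$. Throughout, $0<L\le1$. Hence $\theta+c_a(\theta)$ is nondecreasing, which is the *first-in-first-out (FIFO) property*. The *time-dependent triangle inequality* requires

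$$c_{uw}(\theta)\le c_{uv}(\theta)+c_{vw}\big(\theta+c_{uv}(\theta)\big)\qquad\forall\,u,v,w\in V,\ \theta\ge0.\tag{1}$$

We use two consequences. First, call times $0=t_0,t_1,\dots,t_k$ a *timetable* for a walk $(v_0,\dots,v_k)$ if $t_i+c_{v_iv_{i+1}}(t_i)\le t_{i+1}$ for all $i<k$. By FIFO and induction, the walk started at time $0$ arrives by $t_k$. Second, under FIFO and (1), omitting an inner vertex of a walk delays no subsequent arrival. We call this *shortcutting*.

An instance is *ultrametric* if $c_{uv}=c_{vu}$ and $c_{uw}(\theta)\le\max\{c_{uv}(\theta),c_{vw}(\theta)\}$ for all $u,v,w,\theta$. Ultrametric FIFO instances satisfy (1), because FIFO gives $c_{vw}(\theta)\le c_{uv}(\theta)+c_{vw}(\theta+c_{uv}(\theta))$. The static TSP on an ultrametric is solved by a depth-first traversal of its hierarchy of balls.

We allow $L$ to depend on $n$. A *rate* is a function $L:\mathbb N\to\mathbb Q\cap(0,1]$ computable in time polynomial in $n$. It is *admissible* if there is a $\gamma\in(0,1]$ with $L(n)\ge n^{\gamma-1}$ for all large $n$. In particular, constant rates are admissible.

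All algorithms are deterministic, and approximation guarantees are required only for large $n$. For input length $S$, quasi-polynomial time means $2^{(\log S)^{O(1)}}$, and $\mathrm{SUBEXP}:=\bigcap_{\beta>0}\mathrm{DTIME}(2^{S^\beta})$.

### 1.2. Related Work

Besides the hardness result, it is shown in [1] that an $\alpha$-approximation for the ATSP gives an $\alpha\lambda$-approximation if each travel time varies by a factor of at most $\lambda$. The survey [3] collects further results. Bounded slopes are an established assumption for time-dependent shortest paths [4]. For targets moving in the plane at bounded speed, Hammar and Nilsson [5] proved a lower bound of $2^{\Omega(\sqrt n)}$ on the approximation ratio. Our exponent is linear in $n$ and has the optimal constant, but our results do not apply to their planar model.

In orienteering, one visits as many vertices as possible before a deadline. Fomin and Lingas [6] gave a $(2+\varepsilon)$-approximation for the time-dependent version with a bounded ratio between travel times. Chekuri and Pál [7] introduced the quasi-polynomial recursive greedy algorithm, on which our upper bound rests, and Ghuge and Nagarajan [8] obtained the ratio $O(\log n/\log\log n)$ for its tree variant. Belgi and Nutov [9] achieve a logarithmic ratio in polynomial time for submodular rewards and static travel times.

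Garg, Khanna, and Kumar [10] proved super-constant hardness for orienteering with multiple time windows. The closest relative of our reduction is due to Zhao and Xiao [11]. For one window per vertex on a static ultrametric, they prove a tight bound of order $\sqrt{\log n/\log\log n}$, assuming $\mathcal{NP}\not\subseteq\mathrm{SUBEXP}$. We share with them the use of nested time blocks, of ultrametrics, and of coloring errors that force overlaps. Gap amplification by recursive composition on a tree goes back to Halperin and Krauthgamer [12]. What we add is an expander-based composition with a gap of order $\log n/\log\log n$ that keeps all vertices coverable in the positive case, and its realization by symmetric travel times of arbitrarily small slope, without any time window constraints.

### 1.3. Structure of This Paper

Section 2 proves the lower bounds for admissible rates, transfers them to the integral model and to orienteering, and examines rates near $1/n$. Section 3 gives the matching upper bounds. Section 4 lists open questions.

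## 2. Complexity

The instances in the following theorem are symmetric and satisfy both FIFO and (1).

**Theorem 1.** *Let $L$ be an admissible rate, and consider the TDTSP on ultrametric $L$-Lipschitz instances.*

*(a) Unless $\mathcal P=\mathcal{NP}$, there is no polynomial-time $(1+L)^{(1-\varepsilon)n}$-approximation for any fixed $\varepsilon\in(0,1)$.*

*(b) Unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$, there is no quasi-polynomial-time $(1+L)^{n-g(n)}$-approximation for any $g(n)=\omega(n\log\log n/\log n)$.*

The exponential gap comes from letting all travel times grow after a time $\tau$.

**Lemma 1.** *Let $\tau\ge1$, and suppose that $c_a(\theta)\ge1+L\max\{0,\theta-\tau\}$ for all $a\in A$ and $\theta\ge0$. If a tour $T$ enters $k$ arcs after time $\tau$, then*

$$c(T)\ge1+\frac{(1+L)^k-1}{L}\ge(1+L)^k.$$

**Proof.** This is clear for $k=0$. Otherwise, the quantity $1+L(\theta-\tau)$ is at least $1$ when the first of these arcs is entered, and each of them multiplies it by at least $1+L$. Thus $1+L(c(T)-\tau)\ge(1+L)^k$. $\square$

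To obtain the full exponent, we need instances in which it is hard to decide whether all vertices or almost none can be reached by time $\tau$. We first produce such a gap for a covering problem.

### 2.1. A Hierarchical Covering Problem

**Definition 1.** *A* plan *of height $H$ and width $m$ on a finite set $U$ is a rooted tree whose leaves all have depth $H$, with the following data. Each node $x$ has a nonempty set $X_x$, which is contained in the set of its parent and equals $U$ at the root. The children of each inner node are distributed over $m$ numbered* rounds*. A round contains at most three children, possibly none, and their sets are pairwise disjoint.*

*A* selection *is a subtree that contains the root and, for each of its nodes, exactly one child from every nonempty round of that node. It* covers *the union of the sets of its leaves. The* value *of the plan is the largest fraction of $U$ covered by a selection.*

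We rely on two published results.

- **Gap coloring** (Petrank [13]; see also [14]). There is a rational $\delta\in(0,1]$ such that it is $\mathcal{NP}$-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\delta$-fraction of the edges monochromatic. We call the latter graphs *far*.
- **Expanders** (Alon [15], Theorem 1.3, with degree $16$). There is a constant $M_0$ such that, for every $N\ge M_0$, one can construct in time polynomial in $N$ a $16$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $8$.

**Lemma 2.** *Let $G=(Z,E)$ be a graph without isolated vertices, let $m:=|Z|+|E|$, and let $1\le h\le m$ and $M\ge M_0$ be integers. In time $(Mm^h)^{O(1)}$ one can construct a plan of height $2h$ and width $m$ on a set $U$ with $M\le|U|\le Mm^{O(h)}$. Its value is $1$ if $G$ is 3-colorable, and less than $6/(\delta h)$ if $G$ is far.*

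**Proof.** We construct plans $\Pi_0,\dots,\Pi_h$ on sets $U_0,\dots,U_h$. The plan $\Pi_0$ is a single node, and $|U_0|=M$. Put $\ell:=\lceil\log_2(2h)\rceil$.

Given $\Pi_i$, take an expander on $U_i$ and let $\Gamma$ be the set of its walks of length $\ell$. Let $\pi_1,\pi_2:\Gamma\to U_i$ map a walk to its first and last vertex. All fibers of these maps have size $16^\ell$, so taking preimages preserves densities. For sets $Y_1,Y_2\subseteq U_i$ of densities $y_1,y_2$, the expander mixing lemma [16], applied to the $\ell$-th power of the graph, gives

$$\frac{|\pi_1^{-1}(Y_1)\cap\pi_2^{-1}(Y_2)|}{|\Gamma|}\ge y_1y_2-\frac{\sqrt{y_1y_2}}{2h}.\tag{2}$$

Order the endpoints of every edge of $G$. For $q\in Z$ let $E_q$ be the set of edges incident to $q$, and for $q\in E$ let $E_q:=\{q\}$. For $e\in E_q$, put $\pi_{q,e}:=\pi_2$ if $q$ is the second endpoint of $e$, and $\pi_{q,e}:=\pi_1$ otherwise. The plan $\Pi_{i+1}$ on

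$$U_{i+1}:=E\times\{1,2,3\}\times\Gamma$$

is defined as follows.

1. The root has one round for each $q\in Z\cup E$. This round contains the children $(q,k)$ for $k=1,2,3$, with sets $E_q\times\{k\}\times\Gamma$.
2. The node $(q,k)$ has one round for each $e\in E_q$, and its remaining rounds are empty. The only child in the round for $e$ is the root of a copy of $\Pi_i$ in which every set $X$ is replaced by $\{e\}\times\{k\}\times\pi_{q,e}^{-1}(X)$.

This is a plan of height $2(i+1)$. Since $|U_{i+1}|=3|E|\,16^\ell|U_i|\le m^{O(1)}|U_i|$ and each node has at most $3m$ children, the bounds on size and time follow.

A selection of $\Pi_{i+1}$ consists of a color $\chi(q)$ for every $q\in Z\cup E$ and a selection of $\Pi_i$ for every pair $(q,e)$ with $e\in E_q$. If the latter covers $Y_{q,e}$, then the selection of $\Pi_{i+1}$ covers the union of the sets

$$\{e\}\times\{\chi(q)\}\times\pi_{q,e}^{-1}(Y_{q,e}).\tag{3}$$

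Each edge $e$ occurs in three such sets: one for each endpoint and one for $q=e$.

- *$G$ is 3-colorable.* Color $Z$ properly and give each edge the color missing at its endpoints. By induction we can take all $Y_{q,e}=U_i$. Then the sets (3) cover $U_{i+1}$.
- *$G$ is far.* We show that the value of $\Pi_i$ is at most $f_i:=1/(1+\delta i/6)$. This holds for $i=0$. Assume it for some $i<h$, and note that $f:=f_i\ge1/h$. For every edge, the three sets (3) contain at most $3f|\Gamma|$ elements. If the endpoints have the same color, then by (2) the union of their two sets has at most
$$\Big(y_1+y_2-y_1y_2+\frac f{2h}\Big)|\Gamma|\le\Big(2f-\frac{f^2}2\Big)|\Gamma|$$
elements. Here we used $y_1,y_2\le f$ and the monotonicity of $y_1+y_2-y_1y_2$ on $[0,1]^2$. At least $\delta|E|$ edges are monochromatic, so the covered fraction is at most
$$f-\frac{\delta f^2}6\le\frac f{1+\delta f/6}=f_{i+1}.$$

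As $f_h<6/(\delta h)$, the plan $\Pi_h$ has the required properties. $\square$

### 2.2. From Plans to Travel Times

We give each round an interval of time, during which a barrier prevents the traveler from switching between its children. Long pauses between the intervals allow the barriers to rise and fall slowly.

**Lemma 3.** *Consider a plan of height $H\ge1$, width $m\ge2$, and value $f$ on a set $U$. Let $n:=|U|+1\ge3$, and let $L\in(0,1]$ be rational. In time polynomial in $n$, $m^H$, and the encoding length of $L$, one can construct an ultrametric $L$-Lipschitz instance on $n$ vertices and an integer $\tau$ with $n\le\tau\le n(5m\lceil1/L\rceil)^H$ such that:*

*(i) the hypothesis of Lemma 1 holds;*

*(ii) if $f=1$, then $\mathrm{OPT}\le\tau$;*

*(iii) every tour enters at most $fn+11m^H\ln(1+\tau)/L$ arcs during $[0,\tau]$.*

*If $L=1$, the travel times are integral at integral times.*

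**Proof.** Let $V:=U\cup\{s\}$ with a new vertex $s$. The *level* of a node is $H$ minus its depth. Put $w_0:=n$, $r_0:=1$, and for $j=1,\dots,H$,

$$r_j:=w_{j-1}+1,\qquad p_j:=\lceil1/L\rceil\, r_j,\qquad w_j:=m(w_{j-1}+2p_j).$$

Let $\tau:=w_H$. Its upper bound follows from $w_j\le5m\lceil1/L\rceil w_{j-1}$.

*Windows.* The only window of level $H$ is $[0,\tau]$. Cut each window of level $j\ge1$ into $m$ equal pieces. The central closed intervals of length $w_{j-1}$ in these pieces are the windows of level $j-1$.

Assign $[0,\tau]$ to the root. If a node $y$ has window $I_y$, its $i$-th round $\rho$ receives the $i$-th window of the next lower level inside $I_y$. We denote it by $I_\rho$ and also assign it to all children in $\rho$. Then:

- **(W1)** Distinct windows of level $j-1$ are at least $2p_j$ apart, and each has distance at least $p_j$ from $0$ and $\tau$.
- **(W2)** Distinct nodes with the same window have disjoint sets.

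Property (W1) is immediate. For (W2), the two nodes descend from different children of their lowest common ancestor. These children have intersecting windows, so they belong to the same round.

*Travel times.* Let $\Lambda$ be the union of the $m^H$ windows of level $0$, and put

$$\varphi(\theta):=1+L\operatorname{dist}(\theta,\Lambda).$$

A round $\rho$ of a node $y$ of level $j$ defines a partition of $V$. Its classes are $V\setminus X_y$, the sets of the children in $\rho$, and a singleton for each remaining vertex of $X_y$. We say that $\rho$ *separates* two vertices if they lie in different classes. Its *barrier* is

$$b_\rho(\theta):=r_j-L\operatorname{dist}(\theta,I_\rho),$$

which is nonpositive at distance $p_j$ or more from $I_\rho$. For $u\ne v$ define

$$c_{uv}(\theta):=\max\Big(\{\varphi(\theta)\}\cup\{b_\rho(\theta):\rho\text{ separates }u\text{ and }v\}\Big).$$

These functions are symmetric and $L$-Lipschitz. A round separating $u$ from $w$ also separates $u$ from $v$ or $v$ from $w$, so the instance is ultrametric. Each $c_{uv}$ is the upper envelope of $m^{O(H)}$ linear pieces and can be computed within the stated time. Integrality for $L=1$ is clear, and (i) follows from $c_{uv}\ge\varphi$ and $\Lambda\subseteq[0,\tau]$.

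*Proof of (ii).* We first show that every node $y$ of level $j$ satisfies

$$c_{uv}(\theta)\le r_j\qquad\forall\,u,v\in X_y,\ \theta\in I_y\cap\Lambda.\tag{4}$$

We have $\varphi(\theta)=1$, and the barriers of nodes of level at most $j$ never exceed $r_j$. So let $\rho$ be a round of a node $y^*$ of level $k>j$ with $b_\rho(\theta)>0$. It suffices to show that $\rho$ does not separate $u$ and $v$.

Let $y'$ and $x$ be the nodes of levels $k$ and $k-1$ on the path from the root to $y$. Since $\theta\in I_x$ and $\operatorname{dist}(\theta,I_\rho)<p_k$, (W1) gives $I_\rho=I_x$, and hence $I_{y^*}=I_{y'}$. If $y^*\ne y'$, then $u,v\notin X_{y^*}$ by (W2). If $y^*=y'$, then $x$ is a child in $\rho$ whose set contains both vertices. This proves (4).

Now take a selection covering $U$. Two of its leaves whose lowest common ancestor has level $j$ descend from different rounds of that ancestor, so their windows are at least $2p_j$ apart. Order the leaves by time. Schedule $s$ at time $0$. For each leaf, with window $[t,t+n]$, schedule the vertices of its set at times $t+1,t+2,\dots$ Finally, schedule $s$ at time $\tau$. This is a timetable:

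- At time $0$ all barriers are nonpositive. The first step takes $\varphi(0)\le1+t$, where $t$ is the start of the first selected leaf window.
- A step within a leaf takes time $1$, by (4).
- A step between consecutive leaves whose lowest common ancestor has level $j$ takes at most $r_j\le2p_j$, by (4).
- The last step starts at some $\theta\in\Lambda$ and takes at most $r_H\le p_H\le\tau-\theta$.

Shortcutting this closed walk gives a tour of cost at most $\tau$.

*Proof of (iii).* Let a tour visit $s=v_0,v_1,\dots,v_n=s$ at times $0=\theta_0<\dots<\theta_n$. We divide the indices $i<n$ with $\theta_i\le\tau$ into three types.

*Type 1: some leaf $z$ has $v_i\in X_z$ and $\theta_i\in I_z$.* We claim that all such leaves lie in one selection. Otherwise two of them, belonging to indices $i\le k$, descend from different children $x,x'$ in one round $\rho$ of a node of some level $j$. Then $\theta_i,\theta_k\in I_\rho$, $v_i\in X_x$, and $v_k\notin X_x$. Between these two visits the tour traverses an arc leaving $X_x$, and it does so entirely within $I_\rho$. But $\rho$ separates the endpoints of this arc, so the traversal takes at least $r_j>w_{j-1}=|I_\rho|$, a contradiction. Hence there are at most $f|U|$ indices of this type.

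*Type 2: $\theta_i\in\Lambda$, but $i$ is not of type 1.* Since $0\notin\Lambda$, we have $v_i\in U$. Choose a node $y$ of minimum level $j$ with $v_i\in X_y$ and $\theta_i\in I_y$. Then $j\ge1$, and $\theta_i\in I_\rho$ for some round $\rho$ of $y$. By minimality, no child in $\rho$ contains $v_i$ in its set, so $\rho$ separates $v_i$ from all other vertices. Therefore $\theta_{i+1}-\theta_i\ge r_j>w_0$. Each window of level $0$ thus accounts for at most one such index, which gives at most $m^H$ in total.

*Type 3: $\theta_i\notin\Lambda$.* The set $[0,\tau]\setminus\Lambda$ consists of $m^H+1$ intervals. Each such interval $J$ satisfies

$$\int_J\frac{d\theta}{\varphi(\theta)}\le2\int_0^\tau\frac{dt}{1+Lt}\le\frac2L\ln(1+\tau).$$

If $\theta_i,\theta_{i+1}\in J$, then $[\theta_i,\theta_{i+1}]$ contains $[\theta_i,\theta_i+\varphi(\theta_i)]$, on which $\varphi\le2\varphi(\theta_i)$. This step therefore contributes at least $1/2$ to the integral. It follows that $J$ contains at most $1+4\ln(1+\tau)/L$ of the times $\theta_i$.

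Since $\ln(1+\tau)/L\ge1$, types 2 and 3 together account for at most $11m^H\ln(1+\tau)/L$ indices. $\square$

### 2.3. The Reduction

**Proof of Theorem 1.** Fix $\gamma\in(0,1]$ with $L(n)\ge n^{\gamma-1}$ for large $n$. Let $G$ be an instance of gap coloring without isolated vertices, define $m$ as in Lemma 2, and let $1\le h\le m$. Put $M:=m^{Kh}$, where the integer constant $K$ is so large that $M\ge\max\{M_0,5m\}$ and all $n\ge M$ satisfy

$$L(n)\ge n^{\gamma-1}\qquad\text{and}\qquad n^\gamma\ge66h^2m^{2h}\ln n.\tag{5}$$

Such a $K$ exists independently of $m$ and $h$, because $n^\gamma/\ln n\ge\frac\gamma2n^{\gamma/2}$ and $h^2\le m^{2h}$.

Apply Lemma 2, which determines $n=|U|+1$, and then Lemma 3 with $H=2h$ and $L=L(n)$. This takes time $m^{O(h)}$, and $n=m^{\Theta(h)}$. Since $5m\le n$ and $\lceil1/L\rceil\le n$, we have $\tau\le n^{4h+1}$ and $\ln(1+\tau)\le6h\ln n$. Together with (5) and $\ln(1+L)\ge L/2$, this gives

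$$\frac{11m^{2h}\ln(1+\tau)}L\le\frac nh\qquad\text{and}\qquad\tau\le(1+L)^{n/h}.$$

Put $k:=\lceil8n/(\delta h)\rceil$. There are two cases.

- If $G$ is 3-colorable, then $\mathrm{OPT}\le\tau$.
- If $G$ is far, every tour enters fewer than $7n/(\delta h)$ arcs during $[0,\tau]$. By Lemma 1,
$$\mathrm{OPT}>(1+L)^{n-7n/(\delta h)}\ge\tau(1+L)^{n-k}.\tag{6}$$

The cost of a tour can be evaluated exactly in polynomial time. Hence an algorithm with ratio at most $(1+L)^{n-k}$ distinguishes the two cases.

For (a), choose a constant $h\ge16/(\delta\varepsilon)$. For large $m$ we have $h\le m$ and $k\le\varepsilon n$, and the reduction runs in polynomial time.

For (b), suppose that the algorithm runs in time $2^{O((\log S)^\nu)}$ for an integer $\nu\ge1$. Fix a rational $\beta\in(0,1)$ and choose $h:=\lceil m^{\beta/(2\nu)}\rceil$. Then $\log n=\Theta(h\log m)$ and $\log\log n=\Theta(\log m)$, so

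$$h=\Theta(\log n/\log\log n),\tag{7}$$

with constants depending on $\beta$ and $\nu$. Thus $k\le g(n)$ for large $m$, and gap coloring is decided in time $2^{O((h\log m)^\nu)}\le2^{O(m^\beta)}$. As $\beta$ was arbitrary, $\mathcal{NP}\subseteq\mathrm{SUBEXP}$. $\square$

Exponential ratios require an exponentially long time horizon. In the integral model of [1], with travel times $c_a:\{0,\dots,\theta^{\max}\}\to\mathbb N$, any tour within the horizon is a $\theta^{\max}$-approximation if the travel times are positive. This bound is also essentially optimal.

**Corollary 1.** *Unless $\mathcal P=\mathcal{NP}$, the integral TDTSP has no polynomial-time $(\theta^{\max})^{1-\varepsilon}$-approximation for any fixed $\varepsilon\in(0,1)$. This holds even if $\theta^{\max}$ is polynomial in $n$, and the travel times are positive, ultrametric, and change by at most $1$ per time step.*

**Proof.** Use the reduction with $L=1$ and a constant $h\ge14/\delta$, so that $\tau=n^{O(1)}$. Put $\lambda:=(n\tau)^{\lceil1/\varepsilon\rceil}$, replace $c$ by $\min\{c,\lambda\}$, and let $\theta^{\max}:=n\lambda$. The instance remains ultrametric and $1$-Lipschitz, and all tours end within the horizon.

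If $G$ is 3-colorable, we still have $\mathrm{OPT}\le\tau$. A tour of cost less than $\lambda$ uses no truncated value and therefore has its original cost. If $G$ is far, that cost exceeds $2^{n/2}$ by (6), so $\mathrm{OPT}\ge\lambda$ for large $n$. Finally, $\lambda/\tau\ge n\lambda^{1-\varepsilon}>(\theta^{\max})^{1-\varepsilon}$. $\square$

*Time-dependent orienteering* asks for a walk from $s$ that reaches as many distinct vertices as possible by a given deadline.

**Corollary 2.** *Let $L$ be admissible. Unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$, time-dependent orienteering on ultrametric $L$-Lipschitz instances has no quasi-polynomial-time $o(\log n/\log\log n)$-approximation.*

**Proof.** Use the instances from Theorem 1(b) with deadline $\tau$. If $G$ is 3-colorable, all $n$ vertices can be reached. If $G$ is far, fewer than $7n/(\delta h)$ can be reached, since every walk can be shortcut to a path and extended to a tour. The claim follows from (7). $\square$

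### 2.4. Approximation for Small Slopes

Constant ratios become possible when the rate falls to the order of $1/n$.

**Theorem 2.** *Let $L$ be a rate, and consider $L$-Lipschitz instances satisfying (1).*

*(a) If $nL(n)$ is bounded, there is a polynomial-time constant-factor approximation.*

*(b) If $nL(n)\to\infty$, there is none unless $\mathcal P=\mathcal{NP}$, even for symmetric travel times.*

**Proof.** (a) Let $d$ be the shortest path metric of the static lengths $c_a(0)$. Since $\theta+c_a(\theta)\le(1+L)\theta+c_a(0)$, a walk with at most $n$ arcs started at time $0$ takes at most $(1+L)^n$ times its static length. Shortcutting gives $c_{uv}(0)\le(1+L)^nd_{uv}$, and therefore $c(T)\le(1+L)^{2n}d(T)$ for every tour $T$.

Conversely, $d_a\le c_a(0)\le c_a(\theta)+L\theta$, so an optimal tour $T^*$ has $d(T^*)\le(1+nL)\mathrm{OPT}$. An $\alpha$-approximate ATSP tour for $d$ thus has ratio at most $\alpha(1+nL)e^{2nL}$. By [2], we can take $\alpha$ constant.

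(b) By [17], there is a $\delta'>0$ for which the following is $\mathcal{NP}$-hard: given symmetric distances $d_{uv}\in\{1,2\}$ and an integer $\tau\in[n,2n]$, distinguish whether the shortest tour has length at most $\tau$ or at least $(1+\delta')\tau$. For $u\ne v$ put

$$c_{uv}(\theta):=d_{uv}+L\max\{0,\theta-\tau\}.$$

These travel times are $L$-Lipschitz and satisfy (1). In the first case, $\mathrm{OPT}\le\tau$. In the second, the arcs that a tour enters during $[0,\tau]$ have total $d$-length at most $\tau+2$. For large $n$, at least $(\delta'\tau-2)/2\ge\delta'n/3$ arcs are therefore entered later. Lemma 1 gives

$$\frac{\mathrm{OPT}}\tau\ge\frac{e^{\delta'nL/6}-1}{2nL}\longrightarrow\infty.\qquad\square$$

## 3. A Recursive Greedy Algorithm

We now show that both parts of Theorem 1 are tight. The upper bounds do not require symmetry.

**Theorem 3.** *Consider $L$-Lipschitz instances satisfying (1).*

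*(a) Every tour has cost at most $\frac3L(1+L)^n\,\mathrm{OPT}$.*

*(b) If $L$ is admissible, then for every constant $C\ge1$ there is a quasi-polynomial-time $(1+L)^{n-Cn\log\log n/\log n}$-approximation.*

For admissible $L$, the ratio in (a) is $(1+L)^{(1+o(1))n}$. For (b), we first collect many vertices by time $\mathrm{OPT}$ and then visit the others in any order.

### 3.1. Collecting Vertices

We use the method of Chekuri and Pál [7], with the recursion depth reduced by wider branching (compare [8]). The method is not new. We include a proof because our travel times are time-dependent and encoded in binary.

For a walk $P$, let $N(P)$ be the set of heads of its arcs. Fix an integer $\kappa\ge2$. The procedure $\mathrm{Greedy}(i,u,\theta,X)$ returns a list of walks that start at $u$ at time $\theta$.

1. If $i=0$, return the empty walk and all single arcs leaving $u$.
2. Otherwise, form all concatenations $R=R_1\cdots R_\kappa$ in which $R_j$ belongs to $\mathrm{Greedy}(i-1,u_j,\theta_j,X_j)$. Here $u_j$ and $\theta_j$ are the last vertex and the arrival time of $R_1\cdots R_{j-1}$, and $X_j:=X\cup N(R_1\cdots R_{j-1})$.
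3. For every last vertex and every value of $|N(R)\setminus X|$ that occur, keep one walk of earliest arrival. Return these walks.

**Lemma 4.** *For every walk $P$ from $u$ with at most $\kappa^i$ arcs, the list $\mathrm{Greedy}(i,u,\theta,X)$ contains a walk $R$ with the same last vertex such that*

$$\theta^{\rm arr}(R,\theta)\le\theta^{\rm arr}(P,\theta)\qquad\text{and}\qquad|N(R)\setminus X|\ge\frac{|N(P)\setminus X|}{i+1}.$$

**Proof.** For $i=0$, take $R=P$. For $i\ge1$, split $P$ into possibly empty walks $P_1,\dots,P_\kappa$ with at most $\kappa^{i-1}$ arcs each. Choose $R_1,\dots,R_\kappa$ successively, applying the induction hypothesis to $P_j$ in the call $\mathrm{Greedy}(i-1,u_j,\theta_j,X_j)$. By FIFO, $R_1\cdots R_j$ reaches the last vertex of $P_1\cdots P_j$ no later than that walk does. For $R=R_1\cdots R_\kappa$ we obtain

$$|N(R)\setminus X|=\sum_j|N(R_j)\setminus X_j|\ge\frac1i\sum_j|N(P_j)\setminus X_j|\ge\frac{|N(P)\setminus X|-|N(R)\setminus X|}{i},$$

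where the last step uses $X_j\subseteq X\cup N(R)$. This rearranges to the claimed bound. Step 3 keeps $R$ or a walk that is at least as good. $\square$

### 3.2. Completing the Tour

**Proof of Theorem 3.** Shortcutting an optimal tour and using FIFO shows that $c_{sv}(0)\le\mathrm{OPT}$ and $c_{us}(0)\le\mathrm{OPT}$ for all $u,v$. By (1),

$$c_{uv}(0)\le c_{us}(0)+c_{sv}(c_{us}(0))\le(2+L)\,\mathrm{OPT}\le3\,\mathrm{OPT}.$$

Hence $c_a(\theta)\le3\,\mathrm{OPT}+L\theta$, and each arc multiplies the quantity $\theta+3\,\mathrm{OPT}/L$ by at most $1+L$. Every walk $P$ with at most $j$ arcs therefore satisfies

$$\theta^{\rm arr}(P,\theta)\le(1+L)^j\big(\theta+3\,\mathrm{OPT}/L\big).\tag{8}$$

Taking $\theta=0$ and $j=n$ proves (a).

For (b), we may assume that $C$ is an integer. Let $\kappa:=\lceil\log_2 n\rceil^{4C}$ and $d:=\lceil\log n/\log\kappa\rceil$, and compute $\mathrm{Greedy}(d,s,0,\emptyset)$. Every list has at most $n(n+1)$ entries, so there are $n^{O(\kappa d)}$ calls. All walks have at most $\kappa^d\le\kappa n$ arcs, so their arrival times have polynomial encoding length. The total running time is quasi-polynomial.

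Extend each returned walk that ends at $s$ through its missing vertices, in any order, and back to $s$. Shortcut the result to a tour, and output the best of these tours.

By Lemma 4 applied to an optimal tour, one of the returned walks is back at $s$ by time $\mathrm{OPT}$ after visiting at least $n/(d+1)$ vertices. Its extension adds at most $n-n/(d+1)+1$ arcs. By (8), the approximation ratio is at most

$$\frac8L(1+L)^{n-n/(d+1)}.$$

For large $n$ we have $n/(d+1)\ge2Cn\log\log n/\log n$. Admissibility gives $8/L\le8n\le(1+L)^{Cn\log\log n/\log n}$ for large $n$, and (b) follows. $\square$

## 4. Conclusions and Future Work

For piecewise linear travel times with slopes bounded by a fixed $L\in(0,1]$ and satisfying the triangle inequality, the base $1+L$ achieved by an arbitrary tour cannot be improved in polynomial time unless $\mathcal P=\mathcal{NP}$. The difficulty is caused by time-dependence alone, since every snapshot of our instances is an ultrametric. In quasi-polynomial time, the possible saving in the exponent has order exactly $n\log\log n/\log n$ unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$.

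We have not determined the corresponding saving in polynomial time. An extension of [9] to time-dependent travel times would give a saving of order $n/\log n$. It is also open whether the base $1+L$ remains optimal if the travel times are nondecreasing or have only a bounded number of linear pieces.
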